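# Local Exact Controllability of Two Isentropic Gases Coupled by a Moving Piston, with the Sharp Time Threshold

Claude

*Autonomous unpublished manuscript*

## Summary

Two inviscid isentropic gases fill a closed tube and are separated by a piston. They form a nonlinear port-Hamiltonian system with a moving interface. The only input is the velocity of the piston or, equivalently, a force applied to it. The linearization at an equilibrium is never exactly controllable.

We prove that the nonlinear system is locally exactly controllable. Assume that the second derivatives of the two pressure laws are non-negative at the equilibrium and not both zero, as is the case for polytropic gases. Let $T_*$ be the sum of the two acoustic round-trip times, and let $T>T_*$. Then any two compatible states of the tube at a small $H^2$-distance $d$ from the equilibrium are joined in time $T$ by a shock-free solution of size $O(\sqrt d)$. No arithmetic condition on the position of the piston is needed.

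For $T<T_*$, local controllability by small classical solutions fails. The exponent $1/2$ is optimal when the round-trip times are commensurate.

## Notation

| Symbol | Description |
|---|---|
| $\Vert\cdot\Vert$ | $H^2$-norm on the interval under consideration |
| $\mathcal D(J)$, $\mathcal D'(J)$ | test functions and distributions on $J$ |
| $H_0^2(J)$ | closure of $\mathcal D(J)$ in $H^2$; its elements are extended by zero |
| $\langle\lambda,\varphi\rangle$ | action of a distribution |
| $i=1,2$ | the left and the right gas |

# 1 Introduction

## 1.1 Background

Diagne and Maschke [9] described two systems of conservation laws with a moving interface as one port-Hamiltonian system whose input is the velocity of the interface. Kilian [15] gave this description a functional-analytic basis; see also [16, 17]. The model admits arbitrary Hamiltonian densities, and a motivating example is a piston between two gases. The analysis in [15], however, concerns quadratic Hamiltonians, and control through the interface is left open. We ask whether the interface alone can steer the two gases.

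For the linearized equations the answer is negative. They describe two strings driven by a common boundary input, a problem studied by Avdonin and Tucsnak [3] and by Dáger and Zuazua [8]. If the round-trip times $T_1,T_2$ are commensurate, infinitely many modes cannot be influenced. Otherwise, small divisors prevent exact controllability. Ammari and Sini [2] recently described the corresponding obstruction for point sources on the line.

Consequently, the theory of Li [19] for classical solutions of quasilinear systems, which works with enough controls to steer the linearization, does not apply. Glass [10] controls entropy solutions of the isentropic Euler equations from the ends of the tube. The results on control by a piston or a particle that we know of, such as [12], use viscosity.

The closest nonlinear result is Coron's theorem on the water tank [5], where the linearization is uncontrollable but local controllability holds in large time. Coron, Koenig and Nguyen [7] showed that a quadratic obstruction imposes an additional waiting time there. We know of no exact controllability result for inviscid gases actuated only at an interior piston.

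Our contributions are as follows. Put $T_*=T_1+T_2$.

- Suppose that the second derivatives of the pressure laws are non-negative at an equilibrium and not both zero. Then the system is locally exactly controllable in $H^2$ in every time $T>T_*$, with a square-root bound on the control; see Theorem 4.5.
- If this holds at all equilibria, the piston can be moved between any two positions in finite time, leaving both gases exactly at rest; see Corollary 4.6.
- For $T<T_*$ there are arbitrarily small states that no small classical solution brings to the equilibrium; see Theorem 5.1.
- The control never obeys a linear bound, and the square root is optimal if $T_1/T_2\in\mathbb Q$; see Proposition 5.2.

The proof sends an auxiliary wave of amplitude $\varepsilon$ through the tube. Since the speed of sound depends on the density, this wave modulates the round-trip times. A high-frequency wave that is invisible at the piston then undergoes incompatible Doppler shifts in the two gases. This yields a right inverse of norm $O(1/\varepsilon)$ without loss of derivatives, which suffices for data of size $\varepsilon^2$.

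Several ideas are borrowed. The strategy combines Coron's return method and power series expansion [6] with the use of a regular zero of a quadratic map [1, Chapter 20]. We exchange space and time as in [19], use Lax's integrating factor [18], and argue by contradiction with a defect measure, as Lebeau does in [20]. That prescribed motion helps a point actuator is known for linear equations from Khapalov [14] and Castro [4]. The new ingredients are the auxiliary wave of Lemma 4.3 and the uniform estimate of Proposition 4.4.

## 1.2 Outline

**Chapter 2** collects two standard tools. **Chapter 3** introduces the model and reduces it to a scalar equation in time. **Chapter 4** proves controllability, and **Chapter 5** proves the lower bounds on time and cost. **Chapter 6** lists what remains open.

# 2 Some Background on Hyperbolic Systems and Fixed Points

Let $S>0$, and let $\Lambda^\pm$ be smooth near $0\in\mathbb R^2$ with $\Lambda^-(0)<0<\Lambda^+(0)$. For $r=(r^+,r^-)$, consider
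$$
\partial_s r^\pm+\Lambda^\pm(r)\,\partial_\xi r^\pm=0\quad\text{on }[-S,S]\times\mathbb R,\qquad r(0,\cdot)=r_0. \tag{2.1}
$$

**Theorem 2.1** (cf. [13] and [21, Chapter 2]). *If $r_0$ is small in $H^2(\mathbb R)$, then (2.1) has a unique solution in $C([-S,S];H^2)\cap C^1([-S,S];H^1)$. Moreover:*

*(a) $\sup_s\|r(s,\cdot)\|+\sup_\xi\|r(\cdot,\xi)\|\le C\|r_0\|$.*

*(b) Two such solutions satisfy $\sup_s\|r(s,\cdot)-\tilde r(s,\cdot)\|_{L^2}\le C\|r_0-\tilde r_0\|_{L^2}$.*

*(c) Two $C^1$ solutions that agree on a segment of $\{s=0\}$ agree on the characteristic triangle of either solution over that segment.*

The second bound in (a) follows by integrating the energy identities for $\partial_\xi^kr^\pm$, $k\le2$, over a half-strip. Since $\Lambda^\pm\neq0$, the boundary flux controls these derivatives on the line $\xi=\text{const}$, and (2.1) converts them into $s$-derivatives.

**Theorem 2.2** (Kakutani–Fan–Glicksberg [11]). *Let $\mathcal B$ be a non-empty compact convex subset of a locally convex Hausdorff space. A set-valued map $\Psi$ from $\mathcal B$ to itself with closed graph and non-empty convex values has a point $\eta\in\Psi(\eta)$.*

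We apply this to a closed ball of a separable Hilbert space with the weak topology, which is metrizable on the ball.

# 3 Two Gases Coupled by a Moving Piston

Section 3.1 presents the model. In Section 3.2 we parametrize each gas by its trace at the wall, and in Section 3.3 we expand the travel times in terms of that trace.

## 3.1 Port-Hamiltonian Formulation

In the mass coordinate $z$, gas 1 occupies $(a,0)$ and gas 2 occupies $(0,b)$. The pressure laws $p_i\in C^\infty((0,\infty))$ satisfy $p_i'<0$. The specific volume $v$ and the velocity $u$ obey
$$
\begin{gathered}
\partial_tv=\partial_zu,\qquad \partial_tu=-\partial_zp_i(v),\\
u(a,t)=u(b,t)=0,\qquad u(0^-,t)=u(0^+,t).
\end{gathered}\tag{3.1}
$$
This is the system of [15, Section 5.2] with state $x=(-v,u)$ and densities $\mathcal H_i=\frac12u^2+U_i(v)$, where $U_i'=-p_i$. Its interface port variables are
$$
f_I=u(0,t),\qquad e_I=p_1(v(0^-,t))-p_2(v(0^+,t)),
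$$
and the energy satisfies $\dot H=-e_If_I$.

The tube has the conserved length $L=\int_a^bv\,dz$, and the piston is at $l=\int_a^0v\,dz$. If the piston has mass $m\ge0$ and is subject to a force $F$, then
$$
\dot l=f_I,\qquad m\dot f_I=e_I+F. \tag{3.2}
$$

**Definition 3.1.** The set $\mathcal X_L$ of *compatible states* consists of all $x=(-v,u)$ that are of class $H^2$ on both subintervals and satisfy $v>0$, $\int_a^bv\,dz=L$, and the following conditions:

- $u$ and $\partial_zv$ vanish at $a$ and $b$;
- $u$ and $\partial_zp_i(v)$ have equal one-sided limits at $0$.

A *classical solution* on $[0,T]$ is a solution of (3.1) that is $C^1$ on both closed rectangles. We write
$$
\|x\|_T=\sup_{0\le t\le T}\|x(\cdot,t)\|+\sup_z\|x(z,\cdot)\|_{H^2(0,T)},
$$
where the two subintervals are treated separately.

The conditions at $a$, $0$ and $b$ hold along every classical solution. By the usual relative energy estimate, such a solution is determined by its initial state together with either $f_I$ or $F$. To prove controllability it therefore suffices to construct a solution of (3.1) with prescribed end states. The input is then read off from (3.2).

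Fix an *equilibrium* $\bar x\in\mathcal X_L$, that is, $u=0$ and $v=\bar v_i$ constant in gas $i$. It is maintained by the force $\bar F=p_2(\bar v_2)-p_1(\bar v_1)$. Put
$$
c_i=\sqrt{-p_i'(\bar v_i)},\qquad \tau_1=\frac{|a|}{c_1},\qquad\tau_2=\frac b{c_2},\qquad T_i=2\tau_i,\qquad T_*=T_1+T_2 .
$$
In Chapter 4 we impose the following assumption.

**(A)** The numbers $\kappa_i=p_i''(\bar v_i)/(2c_i^3)$ satisfy $\kappa_1,\kappa_2\ge0$ and $\kappa_1+\kappa_2>0$.

## 3.2 Parametrization by the Wall Trace

For gas 1 set $\zeta=(z-a)/c_1$ and $u_1=u$. For gas 2 set $\zeta=(b-z)/c_2$ and $u_2=-u$. In both cases the wall is at $\zeta=0$ and the piston is at $\zeta=\tau_i$. We drop the index $i$ when only one gas is involved.

Let $\Phi(v)=\int_{\bar v}^v\sqrt{-p'}$, and let $r^\pm=\frac12(\Phi(v)\mp u_i)$ be the Riemann invariants. As functions of $(t,\zeta)$ they satisfy
$$
\partial_\zeta r^\pm\pm n(r^++r^-)\,\partial_tr^\pm=0,\qquad n(\sigma)=\frac{c}{\sqrt{-p'(\Phi^{-1}(\sigma))}}. \tag{3.3}
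$$
Here $n(0)=1$ and $n'(0)=\kappa$. The wall condition reads $r^+(t,0)=r^-(t,0)=:y(t)$.

By Theorem 2.1, with $\zeta$ as evolution variable, each small $y\in H^2(\mathbb R)$ generates a solution of (3.3) on $\mathbb R\times[0,\tau]$. Its characteristics $t=\theta^\pm(\alpha,\zeta)$ are defined by $\partial_\zeta\theta^\pm=\pm n$ and $\theta^\pm(\alpha,0)=\alpha$. They carry the value $r^\pm=y(\alpha)$. Write
$$
\theta^\pm(\alpha)=\theta^\pm(\alpha,\tau),\qquad j^\pm=(\theta^\pm)',\qquad A^\pm=(\theta^\pm)^{-1}.
$$
Thus a *ray* leaves the piston at time $\theta^-(\alpha)$, meets the wall at time $\alpha$, and returns at time $\theta^+(\alpha)$. The velocity $u_i=r^--r^+$ at the piston is
$$
W[y]=y\circ A^--y\circ A^+ .
$$
Two wall traces $y=(y_1,y_2)$ give a solution of (3.1) on $[0,T]$ if and only if
$$
G[y]:=W_1[y_1]+W_2[y_2]=0\quad\text{on }[0,T]. \tag{3.4}
$$

The next lemma encodes the end states. Put $J_i=(\tau_i,T-\tau_i)$.

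**Lemma 3.2.** *Let $T>T_*$ and $x^0,x^1\in\mathcal X_L$, and let $d=\|x^0-\bar x\|+\|x^1-\bar x\|$ be small. There are $y_i^d\in H^2(\mathbb R)$ with $\|y_i^d\|\le Cd$, and open intervals $I_i$ with endpoints within $Cd$ of those of $J_i$, such that the following holds. If each $y_i$ is small in $H^2(\mathbb R)$ and equals $y_i^d$ outside $I_i$, then:*

*(i) the gases have the state $x^0$ at time $0$ and $x^1$ at time $T$;*

*(ii) $I_i=(A_i^-(0),A_i^+(T))$;*

*(iii) the restriction of $G[y]$ to $(0,T)$ lies in $H_0^2(0,T)$ and has integral zero.*

*Proof.* Take the Riemann invariants of $x^0$ in one gas and put $r^+(-\zeta)=r^-(\zeta)$. The conditions at the wall say that $r^+\in H^2(-\tau,\tau)$. Extend $r^+$ boundedly to $H^2(\mathbb R)$, define $r^-$ by the same reflection, and solve (3.3) in the time direction for $|t|\le2\tau$. Uniqueness preserves the symmetry. Hence $r^+=r^-$ at the wall, and this trace is $O(d)$ in $H^2$.

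The two characteristics through $(0,\tau)$ cut out a segment of the wall with endpoints $\mp\tau+O(d)$. The triangle over this segment contains $\{0\}\times[0,\tau]$. By Theorem 2.1(c), any small $y$ that agrees with the trace on the segment reproduces the solution in the triangle. In particular it reproduces $x^0$, and $A^-(0)$ is the right endpoint of the segment.

Do the same for $x^1$ at time $T$. The two segments are separated, since $T>2\tau$. Let $I_i$ be the interval between them, and join the two traces with fixed cut-off functions to obtain $y_i^d$. This proves (i) and (ii).

Finally, $G[y]=u(0^-,\cdot)-u(0^+,\cdot)$. By Definition 3.1 and (3.1), this function and its derivative vanish at $0$ and $T$. Its integral is the change of $\int_a^bv\,dz$, which is zero. ∎

## 3.3 Expansion of the Travel Times

Define bounded operators on $H^2(\mathbb R)$ by
$$
D^\pm y(\alpha)=\kappa\int_0^\tau\big(y(\alpha)+y(\alpha\pm2\zeta)\big)\,d\zeta .
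$$

**Lemma 3.3.** *For small $y\in H^2(\mathbb R)$,*
$$
\theta^\pm=\mathrm{id}\pm\tau\pm D^\pm y+O(\|y\|^2)\quad\text{in }H^2(\mathbb R). \tag{3.5}
$$

*Proof.* Fix a sign. Put $j=\partial_\alpha\theta^\pm(\alpha,\zeta)$ and $\sigma=y(\alpha)+r^\mp(\theta^\pm(\alpha,\zeta),\zeta)$. By (3.3),
$$
\partial_\zeta\sigma=\pm2n(\sigma)\,\partial_tr^\mp,\qquad \partial_\zeta j=\pm n'(\sigma)\,(y'+j\,\partial_tr^\mp).
$$
Hence $\partial_\zeta\big(j\,n(\sigma)^{-1/2}\big)=\pm y'\,(n'n^{-1/2})(\sigma)$, that is,
$$
j=n(\sigma)^{1/2}\Big(n(2y)^{-1/2}\pm y'\int_0^\zeta(n'n^{-1/2})(\sigma)\,d\zeta'\Big). \tag{3.6}
$$
In particular $j=1+O(\|y\|)$ uniformly, for both signs. It follows that $\sigma=y(\alpha)+y(\alpha\pm2\zeta+g)$, where $g$ and $\partial_\alpha g$ are uniformly $O(\|y\|)$.

Apply the identity $\varphi(\cdot+g)-\varphi=g\int_0^1\varphi'(\cdot+sg)\,ds$ to translates of $y$ and $y'$. This gives
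$$
\sigma=y+y(\cdot\pm2\zeta)+O(\|y\|^2)\quad\text{in }H^1(\mathbb R),
$$
uniformly in $\zeta$. Integrating $\partial_\zeta\theta^\pm=\pm n(\sigma)$ proves (3.5) in $H^1$. Since $H^1$ is an algebra, (3.6) also yields
$$
j^\pm=1+\tfrac\kappa2\big(y(\cdot\pm2\tau)-y\big)\pm\kappa\tau y'+O(\|y\|^2)=1\pm(D^\pm y)'+O(\|y\|^2)
$$
in $H^1$. This proves (3.5) in $H^2$. ∎

We record three consequences. First,
$$
(\varphi\circ A^\pm)''=\Big(\frac1{j^\pm}\Big(\frac{\varphi'}{j^\pm}\Big)'\Big)\circ A^\pm,\qquad\|\varphi\circ A^\pm\|\le2\|\varphi\| \tag{3.7}
$$
for $\varphi\in H^2(\mathbb R)$ and small $y$. Second, for a fixed $\varphi\in\mathcal D(\mathbb R)$, Taylor expansion of $\varphi(\theta^\pm\mp\tau)$ gives
$$
\varphi\circ A^\pm=\varphi(\cdot\mp\tau)\mp(\varphi'D^\pm y)\circ A^\pm+O(\|y\|^2)\quad\text{in }H^2. \tag{3.8}
$$
Third, if $y=\varepsilon Y+o(\varepsilon)$ in $H^2$ with $Y\in\mathcal D(\mathbb R)$, then two applications of (3.8) give
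$$
\varphi\circ A^\pm=(\varphi\mp\varepsilon\varphi'D^\pm Y)(\cdot\mp\tau)+o(\varepsilon)\quad\text{in }H^2. \tag{3.9}
$$

# 4 Exact Controllability through the Interface Port

Throughout this chapter, (A) holds and $T>T_*$ is fixed. Section 4.1 describes the linear obstruction, and Section 4.2 constructs the auxiliary wave. Section 4.3 contains the main estimate, which we use in Section 4.4 to solve (3.4).

## 4.1 Loops and Invariant Distributions

Let $\mathcal T=\mathcal D(J_1)\times\mathcal D(J_2)$. For $Y,\chi\in\mathcal T$, define elements of $\mathcal D(0,T)$ by
$$
\begin{aligned}
\Delta\chi&=\Delta_1\chi_1+\Delta_2\chi_2,\qquad \Delta_i\varphi=\varphi(\cdot+\tau_i)-\varphi(\cdot-\tau_i),\\
B(Y,\chi)&=\sum_i\sum_\pm\big(Y_i'D_i^\pm\chi_i+\chi_i'D_i^\pm Y_i\big)(\cdot\mp\tau_i).
\end{aligned}
$$
By (3.9), $G[\varepsilon Y]=\varepsilon\Delta Y+\frac12\varepsilon^2B(Y,Y)+o(\varepsilon^2)$. We split $D_i:=D_i^++D_i^-$ into a local and a nonlocal part:
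$$
D_i=s_i+M_i,\qquad s_i=\kappa_iT_i,\qquad M_i\varphi(\alpha)=\frac{\kappa_i}2\int_{\alpha-T_i}^{\alpha+T_i}\varphi .
$$

**Definition 4.1.** A *loop* is an element $\chi\in\mathcal T$ with $\Delta\chi=0$. A distribution $\lambda\in\mathcal D'(0,T)$ is *invariant* if it vanishes on $\Delta\mathcal T$.

Loops are the motions from rest to rest of the linearized system. For every $\varphi\in\mathcal D(T_*/2,\,T-T_*/2)$, the pair
$$
\chi=\big(\varphi*\mathbf 1_{[-\tau_2,\tau_2]},\ -\varphi*\mathbf 1_{[-\tau_1,\tau_1]}\big) \tag{4.1}
$$
is a loop.

**Lemma 4.2.** *An invariant distribution $\lambda$ extends to a distribution on $\mathbb R$ with periods $T_1$ and $T_2$. With $\lambda_i:=\lambda(\cdot\pm\tau_i)$, we have*
$$
\langle\lambda,B(Y,\chi)\rangle=-\sum_i\big\langle\lambda_i',\ s_iY_i\chi_i+Y_iM_i\chi_i+\chi_iM_iY_i\big\rangle . \tag{4.2}
$$

*Proof.* Invariance means that $\lambda(\cdot+T_i)=\lambda$ on $(0,T-T_i)$ for $i=1,2$. Extend $\lambda$ with period $T_1$. Then $\lambda(\cdot+T_2)-\lambda$ has period $T_1$ and vanishes on an interval of length $T-T_2>T_1$. Hence it vanishes everywhere.

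The left-hand side of (4.2) equals $\sum_i\langle\lambda_i,Y_i'D_i\chi_i+\chi_i'D_iY_i\rangle$. Moreover,
$$
Y_i'D_i\chi_i+\chi_i'D_iY_i=(s_iY_i\chi_i+Y_iM_i\chi_i+\chi_iM_iY_i)'-\tfrac{\kappa_i}2\big(e-e(\cdot-T_i)\big),
$$
where $e=Y_i\,\chi_i(\cdot+T_i)+\chi_i\,Y_i(\cdot+T_i)$. The periodic distribution $\lambda_i$ annihilates the last term. ∎

## 4.2 The Reference Loop

We need a loop with three properties. The first makes it close up approximately at second order. The second deals with bounded frequencies, and the third with high frequencies.

**Lemma 4.3.** *There is a loop $Y$ with the following properties.*

*(R1) $\langle\lambda,B(Y,Y)\rangle=0$ for every invariant $\lambda$.*

*(R2) If $\lambda$ is invariant and $\langle\lambda,B(Y,\chi)\rangle=0$ for all loops $\chi$, then $\lambda$ is constant.*

*(R3) If $\nu$ is an invariant non-negative Radon measure, $\nu_i=\nu(\cdot\pm\tau_i)$, and*
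$$
\sum_i\int\Big[(\chi_iD_iY_i)'+2\chi_i\,(D_iY_i+s_iY_i)'\Big]\,d\nu_i=0 \tag{4.3}
$$
*for all loops $\chi$, then $\nu=0$.*

*Proof.* **Case 1: $T_1/T_2\notin\mathbb Q$.** By Lemma 4.2, invariant distributions are constant, so (R1) and (R2) hold for every loop.

Take $Y=(\Delta_2\varphi,-\Delta_1\varphi)$, where $\varphi\ne0$ is smooth and supported in a short interval around $T/2$. Each $Y_i$ consists of two disjoint copies of $\pm\varphi$. If the interval is short enough, Poincaré's inequality gives $\|Y_i\|_{L^2}\le T_i\|Y_i'\|_{L^2}$.

An invariant measure has the form $\nu=c\,dt$. For the loop $\chi=Y'$, the left-hand side of (4.3) is $2c$ times
$$
\sum_i\int Y_i'\,(2s_iY_i+M_iY_i)'\ \ge\ \sum_i\kappa_i\|Y_i'\|_{L^2}\big(2T_i\|Y_i'\|_{L^2}-\|Y_i\|_{L^2}\big)>0 .
$$
Thus (4.3) forces $c=0$.

**Case 2: $T_i=N_ih$ with coprime integers $N_1,N_2$.** Invariant distributions now have period $h$. Write $\mathbb T=\mathbb R/h\mathbb Z$ and $\operatorname{Per}\varphi=\sum_{k\in\mathbb Z}\varphi(\cdot+kh)$.

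*Step 1: a family of loops.* Put
$$
\Pi_N\varphi=\sum_{k=0}^{N-1}\varphi\big(\cdot+(k-\tfrac{N-1}2)h\big),\qquad P_1=\Pi_{N_2},\qquad P_2=-\Pi_{N_1}.
$$
The operator $\Delta_i$ is the product of $\Pi_{N_i}$ and the centred difference of step $h$. Hence $\Delta_1P_1+\Delta_2P_2=0$.

Let $0<\vartheta<\min\{h/2,\,T-T_*\}$, and let $J$ be the open interval of length $h+\vartheta$ centred at $T/2$. Then $Pg=(P_1g,P_2g)$ is a loop for every smooth $g$ supported in $\overline J$.

For an $h$-periodic distribution $\lambda$, put $\lambda_*=\lambda(\cdot+\tau_1+\tau_2+h/2)$. The shifts occurring in $P_i$ form a symmetric set, and each of them takes $\lambda_i$ to $\lambda_*$. Therefore
$$
\langle\lambda_i,(P_ig)\varphi\rangle=\langle\lambda_*,g\,P_i\varphi\rangle \tag{4.4}
$$
for smooth $\varphi$.

Define $\mathcal S=\sum_is_iP_i^2$ and $\mathcal M=\sum_iP_iM_iP_i$. By (A), they have the following form.

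- $\mathcal Sg=\sum_kS_k\,g(\cdot+kh)$ with $S_k=s_1(N_2-|k|)_++s_2(N_1-|k|)_+\ge0$. In particular, $S_0-S_1=s_1+s_2>0$.
- $\mathcal Mg=K*g$, where $K\ge0$ is even, compactly supported, and constant on each interval $(kh,(k+1)h)$. On $(-h,h)$ it equals a positive constant almost everywhere.

Since $K'$ is a finite combination of Dirac masses, $\mathcal M$ gains one derivative. From (4.2) and (4.4) we obtain
$$
\langle\lambda,B(Pf,Pg)\rangle=-\langle\lambda_*',E(f,g)\rangle_{\mathbb T},\qquad E(f,g)=\operatorname{Per}\big(f\mathcal Sg+f\mathcal Mg+g\mathcal Mf\big). \tag{4.5}
$$
For the rest of the proof, translate the variable so that $J=(0,h+\vartheta)$. The constants $c,C>0$ are independent of $\vartheta$.

*Step 2: property (R1).* Choose a smooth $f_0\ge0$ supported in $\overline J$ with $\operatorname{Per}f_0^2=1$. Then $f_0=1$ on $[\vartheta,h]$. For $\mu\in C(\mathbb T)$, put
$$
a_0=\operatorname{Per}(f_0\mathcal Sf_0)\ge S_0,\qquad\mathcal K\mu=\operatorname{Per}\big(f_0\mathcal M(f_0\mu)\big).
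$$
The operator $\mathcal K$ preserves positivity and maps $C^k(\mathbb T)$ boundedly into $C^{k+1}(\mathbb T)$. Consequently,
$$
\mu\mapsto\Big(\mathcal K\mu+\sqrt{(\mathcal K\mu)^2+a_0}\Big)^{-1}
$$
is a continuous compact self-map of $\{\mu\in C(\mathbb T):0\le\mu\le S_0^{-1/2}\}$. Schauder's theorem gives a fixed point $\mu$, which is smooth by induction. Since $a_0,\mathcal K\mu\le C$, we also have $c\le\mu\le C$.

Set $f=f_0\mu$ and $Y=Pf$. Then $E(f,f)=a_0\mu^2+2\mu\mathcal K\mu=1$, and (4.5) gives (R1).

*Step 3: property (R2).* For periodic $\psi$, let
$$
\mathcal A\psi=E(f,f\psi)=\psi\operatorname{Per}(f\mathcal Sf+f\mathcal Mf)+\operatorname{Per}\big(f\mathcal M(f\psi)\big).
$$
Since $f\ge0$ and $K$ is even and non-negative,
$$
\begin{aligned}
\int_{\mathbb T}\psi\mathcal A\psi&=\int\psi^2f\mathcal Sf+\frac12\iint K(t-t')f(t)f(t')\big(\psi(t)+\psi(t')\big)^2\,dt\,dt'\\
&\ge S_0\int_{\mathbb T}\mu^2\psi^2 .
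\end{aligned}
$$
Thus $\mathcal A$ is invertible on $L^2(\mathbb T)$. It is the sum of a smooth positive multiplier and an operator that gains one derivative, so it maps $C^\infty(\mathbb T)$ onto itself. Testing with the loops $P(f\psi)$ in (4.5) gives $\lambda_*'=0$. This is (R2).

*Step 4: property (R3).* Put $R=\mathcal Sf+\mathcal Mf$. Every point of $\overline J$ is at distance less than $h$ from every point of $(\vartheta,h)$, where $f\ge c$. Hence $c\le R\le C$ on $\overline J$. For the same reason, $\mathcal Mf$ is constant on $(\vartheta,h)$. Moreover, $|(\mathcal Mf)'|\le C$ everywhere.

Insert $\chi=Pg$, with $g\in\mathcal D(J)$, into (4.3). By (4.4),
$$
\int\big[(gR)'+2g\,(2R-\mathcal Mf)'\big]\,d\nu_*=0 .
$$
Thus $R\nu_*'=\big(4R'-2(\mathcal Mf)'\big)\nu_*$ on $J$. It follows that on $J$ the measure $\nu_*$ is a constant multiple of
$$
R(t)^4\exp\Big(-2\int_0^t\frac{(\mathcal Mf)'}R\Big)\,dt .
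$$
Suppose that $\nu\ne0$. Since $J$ is longer than a period, the multiple is non-zero. Periodicity makes the density agree at $t$ and $t+h$ for $0<t<\vartheta$. Letting $t\searrow0$, we get
$$
\frac{R(h)^4}{R(0)^4}=\exp\Big(2\int_0^\vartheta\frac{(\mathcal Mf)'}R\Big)=1+O(\vartheta).
$$
On the other hand, $f(h)=\mu(0)$ and $f(kh)=0$ for all integers $k\neq1$. Hence
$$
R(h)-R(0)=(S_0-S_1)\mu(0)+O(\vartheta)\ge c-C\vartheta .
$$
These two relations are incompatible for small $\vartheta$. Fixing such a $\vartheta$ proves (R3). ∎

## 4.3 A Right Inverse without Loss of Derivatives

Fix $Y$ from Lemma 4.3, and fix $\beta\in\mathcal D(0,T)$ with $\int\beta=1$. We work modulo $\beta$ to account for the conservation of volume.

For $y=(y_1,y_2)$ close to $\varepsilon Y$, let $A_i^\pm$ be the maps generated by $y_i$. Put $I_i=(A_i^-(0),A_i^+(T))$ and $\mathcal V=H_0^2(I_1)\times H_0^2(I_2)$. For small $\varepsilon$ we have $\operatorname{supp}Y_i\subset I_i\subset(0,T)$, and
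$$
\mathcal L_y\eta=\sum_i\Big[(\eta_i+\varepsilon Y_i'D_i^-\eta_i)\circ A_i^--(\eta_i-\varepsilon Y_i'D_i^+\eta_i)\circ A_i^+\Big]
$$
defines a bounded operator from $\mathcal V$ to $H_0^2(0,T)$.

**Proposition 4.4.** *There is $\gamma\in(0,1)$ with the following property. If $0<\varepsilon\le\gamma$ and $\|y-\varepsilon Y\|\le\gamma\varepsilon$, then for every $g\in H_0^2(0,T)$ there is $\eta\in\mathcal V$ with*
$$
\mathcal L_y\eta-g\in\mathbb R\beta,\qquad\|\eta\|\le\frac{\|g\|}{\gamma\varepsilon}.
$$

*Proof.* Suppose not. By duality, there are sequences $\varepsilon_k\to0$ and $y_k=\varepsilon_kY+o(\varepsilon_k)$, and normalized functionals $\lambda_k$ on $H_0^2(0,T)$, such that
$$
\langle\lambda_k,\beta\rangle=0,\qquad\sup_{\|\eta\|\le1}|\langle\lambda_k,\mathcal L_{y_k}\eta\rangle|=o(\varepsilon_k). \tag{4.6}
$$
We may write $\langle\lambda_k,g\rangle=\int_0^T\xi_kg''$, where $\|\xi_k\|_{L^2}=1$ and $\xi_k$ is orthogonal to the affine functions. We pass to subsequences without comment and mostly omit $k$. Note that the endpoints of $I_i$ tend to those of $J_i$.

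*Step 1: $\xi_k\rightharpoonup0$.* Let $\xi_\infty$ be a weak limit and $\lambda=\xi_\infty''$. For fixed $\chi\in\mathcal T$, (3.9) gives
$$
\mathcal L_y\chi=\Delta\chi+\varepsilon B(Y,\chi)+o(\varepsilon)\quad\text{in }H_0^2(0,T).
$$
By (4.6), $\lambda$ is invariant. If $\chi$ is a loop, division by $\varepsilon$ shows that $\langle\lambda,B(Y,\chi)\rangle=0$. So $\lambda$ is constant by (R2), and $\langle\lambda,\beta\rangle=0$ gives $\lambda=0$. Thus $\xi_\infty$ is affine, and hence zero.

*Step 2: the adjoint relation.* Put $\xi_i^\pm=\xi\circ\theta_i^\pm$ on $I_i$, extended by zero. These functions also converge weakly to zero. Fix one gas. By (3.7), for $\varphi\in H_0^2(I)$,
$$
\int_0^T\xi\,(\varphi\circ A^\pm)''\,dt=\int_I\xi^\pm\Big(\frac{\varphi'}{j^\pm}\Big)'d\alpha .
$$
Lemma 3.3 gives $1/j^\pm=1\mp\varepsilon(D^\pm Y)'+o(\varepsilon)$, with remainder in $H^1$. For $\varphi=\eta\mp\varepsilon Y'D^\pm\eta$ we therefore have, in $L^2$,
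$$
\begin{aligned}
\Big(\frac{\varphi'}{j^\pm}\Big)'&=\eta''\mp\varepsilon\Big[(Y'D^\pm\eta)''+\big((D^\pm Y)'\eta'\big)'\Big]+o(\varepsilon)\|\eta\|\\
&=\eta''\mp\varepsilon\big[w^\pm\eta''+C^\pm\eta\big]+o(\varepsilon)\|\eta\| .
\end{aligned}
$$
Here $w^\pm=\kappa\tau Y'+(D^\pm Y)'$, and $C^\pm\colon H^1(\mathbb R)\to L^2(\mathbb R)$ is a fixed bounded operator.

The unit ball of $H_0^2(0,T)$ is relatively compact in $H^1(\mathbb R)$. Hence $\int\xi^\pm C^\pm\eta\to0$ uniformly for $\|\eta\|\le1$. The functions $\eta''$ fill the orthogonal complement of the affine functions in $L^2(I)$. So (4.6) implies
$$
\xi_i^--\xi_i^+=\ell_i-\varepsilon\,(w_i^-\xi_i^-+w_i^+\xi_i^+)+o(\varepsilon)\quad\text{in }L^2(I_i), \tag{4.7}
$$
with affine functions $\ell_i$. Weak convergence forces $\ell_i\to0$.

We also need a change of variables. For $\chi\in\mathcal T$, (3.9) and the expansion of $1/j^\pm$ give
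$$
\Big(\frac{\chi_i}{j_i^\pm}\Big)\circ A_i^\pm=\big(\chi_i\mp\varepsilon(\chi_iD_i^\pm Y_i)'\big)(\cdot\mp\tau_i)+o(\varepsilon)
$$
uniformly. Consequently, if $\chi$ is a loop and $\rho=\rho_k$ is bounded in $L^1(0,T)$, then
$$
\sum_i\int\chi_i\,(\rho\circ\theta_i^--\rho\circ\theta_i^+)\,d\alpha=\varepsilon\sum_i\sum_\pm\int\rho\,(\chi_iD_i^\pm Y_i)'(t\mp\tau_i)\,dt+o(\varepsilon). \tag{4.8}
$$
The term of order one is absent because $\Delta\chi=0$.

*Step 3: reduction to $\ell_i=O(\varepsilon)$.* Multiply (4.7) by a loop of the form (4.1), integrate, sum over $i$, and use (4.8) with $\rho=\xi$. This gives
$$
\int\varphi\,(T_2\ell_1-T_1\ell_2)=O(\varepsilon)
$$
for each admissible $\varphi$. Since affine functions form a two-dimensional space, $\ell_1/T_1-\ell_2/T_2=O(\varepsilon)$.

Let $Q$ be the polynomial with $Q'=-\ell_1/T_1$ and $Q(0)=0$. Then $Q\to0$ and
$$
Q\circ\theta_i^--Q\circ\theta_i^+=T_i\ell_1/T_1+o(\varepsilon).
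$$
Replace $\xi$ by $\xi-Q$. Now (4.7) holds with affine functions $\ell_i=O(\varepsilon)$, while $\xi\rightharpoonup0$ and $\|\xi\|_{L^2}\to1$. In particular,
$$
\|\xi_i^--\xi_i^+\|_{L^2(I_i)}\to0. \tag{4.9}
$$

*Step 4: the defect measure.* Let $\nu$ be a vague limit of $\xi^2dt$ on $(0,T)$. By (4.9), $\nu$ is invariant, and the products $(\xi_i^\pm)^2$ and $\xi_i^-\xi_i^+$ all converge vaguely to $\nu_i$ on $J_i$.

We claim that $\nu\neq0$. Otherwise $\xi\to0$ in $L^2_{\mathrm{loc}}(0,T)$. For small $\delta>0$, the map $\theta_1^+\circ A_1^-$ takes $(0,\delta)$ into a fixed compact subset of $(0,T)$, and $\theta_1^-\circ A_1^+$ does the same with $(T-\delta,T)$. Then (4.9) gives $\xi\to0$ in $L^2(0,T)$, which is false.

Let $\chi$ be a loop. Multiply (4.7) by $\chi_i(\xi_i^-+\xi_i^+)$, integrate, sum over $i$, and divide by $\varepsilon$. The terms containing $\ell_i$ tend to zero, because $\ell_i/\varepsilon$ is a bounded sequence of affine functions and $\xi_i^\pm\rightharpoonup0$. Using (4.8) with $\rho=\xi^2$, we obtain
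$$
\sum_i\int(\chi_iD_iY_i)'\,d\nu_i=-2\sum_i\int\chi_i\,(w_i^-+w_i^+)\,d\nu_i .
$$
Since $w_i^-+w_i^+=(D_iY_i+s_iY_i)'$, this is (4.3). Property (R3) yields $\nu=0$, a contradiction. ∎

## 4.4 The Nonlinear System

We can now prove the main result.

**Theorem 4.5.** *Let $\bar x\in\mathcal X_L$ be an equilibrium satisfying (A), and let $T>T_*$. There are $d_0,C>0$ such that the following holds. For all $x^0,x^1\in\mathcal X_L$ with*
$$
d:=\|x^0-\bar x\|+\|x^1-\bar x\|\le d_0,
$$
*there is a classical solution of (3.1) with*
$$
x(\cdot,0)=x^0,\qquad x(\cdot,T)=x^1,\qquad\|x-\bar x\|_T\le C\sqrt d .
$$
*For any piston mass $m\ge0$, the corresponding inputs satisfy*
$$
\|\dot l\|_{H^2(0,T)}+\|F-\bar F\|_{H^1(0,T)}\le C(1+m)\sqrt d .
$$

*Proof.* We may assume $d>0$. Take $y^d$ and $I_i$ from Lemma 3.2, and $\gamma$ from Proposition 4.4.

*Step 1: a second-order corrector.* By (R1), every functional on $H_0^2(0,T)$ that vanishes on $\Delta\mathcal T$ also vanishes at $B(Y,Y)$. The Hahn–Banach theorem therefore gives $Z\in\mathcal T$ with
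$$
\|\Delta Z+\tfrac12B(Y,Y)\|\le\gamma^2/6 .
$$
Only this fixed accuracy is needed, which is why no Diophantine condition appears.

*Step 2: the residual.* By (3.7), there is $C_0>0$ such that
$$
\Big\|\sum_i(y_i^d\circ A_i^--y_i^d\circ A_i^+)\Big\|\le C_0d
$$
for the maps $A_i^\pm$ generated by any small $y$. Put
$$
\varepsilon=\frac{\sqrt{6C_0d}}{\gamma},\qquad\mathcal B=\{\eta\in H_0^2(I_1)\times H_0^2(I_2):\|\eta\|\le\gamma\varepsilon/2\},
$$
and define
$$
y(\eta)=\varepsilon Y+\varepsilon^2Z+y^d+\eta,\qquad\eta\in\mathcal B .
$$
If $d_0$ is small, then $Y_i$ and $Z_i$ are supported in $I_i$. Moreover, Lemma 3.2 and Proposition 4.4 apply to every $y(\eta)$. By Lemma 3.2(ii), they refer to the same intervals $I_i$.

We have $D^\pm y(\eta)=\varepsilon D^\pm Y+D^\pm\eta+O(\varepsilon^2)$. Apply (3.8) to the smooth functions $Y$, $Z$ and $Y'D^\pm Y$. For each gas this gives
$$
\begin{aligned}
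y(\eta)\circ A^\pm={}&\big(\varepsilon Y+\varepsilon^2Z\mp\varepsilon^2Y'D^\pm Y\big)(\cdot\mp\tau)\\
&+\big(\eta\mp\varepsilon Y'D^\pm\eta+y^d\big)\circ A^\pm+O(\varepsilon^3)
\end{aligned}
$$
in $H^2$, uniformly on $\mathcal B$. The functions $\eta$ and $y^d$ are not Taylor expanded, so no derivative is lost.

By Lemma 3.2(iii), the residual
$$
\mathcal R(\eta)=G[y(\eta)]-\mathcal L_{y(\eta)}\eta
$$
belongs to $H_0^2(0,T)$. Since $\Delta Y=0$, it satisfies
$$
\|\mathcal R(\eta)\|\le\gamma^2\varepsilon^2/6+C_0d+C\varepsilon^3\le\gamma^2\varepsilon^2/2 \tag{4.10}
$$
for small $d_0$.

*Step 3: the fixed point.* For $\eta\in\mathcal B$, define
$$
\Psi(\eta)=\{\tilde\eta\in\mathcal B:\ \mathcal L_{y(\eta)}\tilde\eta+\mathcal R(\eta)\in\mathbb R\beta\}.
$$
This set is convex, and it is non-empty by Proposition 4.4 and (4.10).

To see that the graph is weakly closed, let $\eta_k\rightharpoonup\eta$ and $\tilde\eta_k\rightharpoonup\tilde\eta$ with $\tilde\eta_k\in\Psi(\eta_k)$. Both sequences converge in $L^2$ and in $C^1$. By Theorem 2.1(a), (b) and interpolation, the solutions generated by $y(\eta_k)$ converge uniformly. So do their characteristics and the maps $A_i^\pm$. We may therefore pass to the uniform limit in
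$$
\mathcal L_{y(\eta_k)}(\tilde\eta_k-\eta_k)+G[y(\eta_k)]\in\mathbb R\beta ,
$$
which gives $\tilde\eta\in\Psi(\eta)$.

Theorem 2.2 provides $\eta\in\Psi(\eta)$, that is, $G[y(\eta)]\in\mathbb R\beta$ on $[0,T]$. Its integral vanishes by Lemma 3.2(iii), so (3.4) holds. By Lemma 3.2(i), the resulting solution joins $x^0$ to $x^1$. The bounds follow from $\|y(\eta)\|\le C\varepsilon$, Theorem 2.1(a) and (3.2). ∎

**Corollary 4.6.** *Suppose that (A) holds at every equilibrium in $\mathcal X_L$. Then there is a relatively open set $\mathcal U\subset\mathcal X_L$ containing all equilibria such that any state in $\mathcal U$ can be steered exactly to any other, in finite time, by a classical solution.*

*Proof.* Let $\mathcal U$ be the union of the open balls of radius $d_0/2$ provided by Theorem 4.5. The equilibria form a continuous curve parametrized by $l\in(0,L)$. Hence any two of these balls are linked by a finite chain of overlapping ones. A concatenation of classical solutions is classical, because (3.1) determines the time derivatives from the state. ∎

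**Example 4.7** (Polytropic gases). Let $p_i(v)=k_iv^{-\gamma_i}$ with $k_i>0$ and $\gamma_i\ge1$. Then (A) holds at every equilibrium, and
$$
T_*=\frac{2l}{\hat c_1}+\frac{2(L-l)}{\hat c_2},
$$
where $\hat c_i=\bar v_ic_i$ are the speeds of sound. For identical gases and a centred piston, the linearized system cannot influence any mirror-symmetric motion. Theorem 4.5 nevertheless removes every sufficiently small compatible motion in any time greater than $2L/\hat c$. ◊

# 5 Lower Bounds for the Time and the Cost

We now show in which sense Theorem 4.5 is sharp. Assumption (A) is not needed in this chapter.

## 5.1 The Control Time

**Theorem 5.1.** *Let $0<T<T_*$. There are $\varrho>0$ and states $x^0\in\mathcal X_L$ arbitrarily close to $\bar x$ such that no classical solution with $\sup|x-\bar x|\le\varrho$ joins $x^0$ to $\bar x$ in time $T$.*

*Proof.* A solution that has reached $\bar x$ can remain there, so we may assume $T>\max\{T_1,T_2\}$. At each time, two rays leave the piston and two arrive. The condition $u_1+u_2=0$ reads
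$$
r_1^-+r_2^-=r_1^++r_2^+ . \tag{5.1}
$$
Thus the values carried by the leaving rays have the same sum as those carried by the arriving rays.

*Step 1: the rays of the equilibrium.* Choose $t_0\in(T-T_2,T_1)$ outside the countable set $\{0,T\}+T_1\mathbb Z+T_2\mathbb Z$. Let $t_k\in[0,T_*)$ be $t_0+kT_1$ modulo $T_*$. Then $t_{-1}\in(T,T_*)$. Orbits of a rotation are recurrent, so there is a first $N\ge0$ with $t_{N+1}\in(T,T_*)$. The times $t_0,\dots,t_N$ are distinct and lie in $(0,T)$.

The four rays meeting the piston at time $t_k$ have their other ends at $t_k\pm T_1$ and $t_k\pm T_2$. Both $t_k+T_1$ and $t_k-T_2$ are congruent to $t_{k+1}$. Exactly one of them lies in $[0,T]$ if $k<N$, and neither does if $k=N$. Likewise, exactly one of $t_k-T_1$ and $t_k+T_2$ lies in $[0,T]$ if $k>0$, and neither does if $k=0$.

Hence $N$ rays join $t_0,\dots,t_N$ in a chain, and all other rays at these times cross $t=0$ or $t=T$. At least one crosses $t=0$, because $t_0<T_1$.

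*Step 2: the obstruction.* Choose $\psi$, smooth on each subinterval and constant near its ends, with $\int_a^b\psi=0$ and with $\psi>0$ near the finitely many points where these rays cross $t=0$. Let $x^0$ be given by $u=0$ and $v=\bar v_i+\delta\psi$, with small $\delta>0$. Then $x^0\in\mathcal X_L$, and its Riemann invariants are positive near those points.

Suppose that a solution as in the statement exists. Starting at $t_0$, follow its rays in the same order as in Step 1. For small $\varrho$, independent of $\delta$, this gives a nearby chain whose remaining rays cross $t=0$ or $t=T$ near the same points.

Sum (5.1) over the $N+1$ times of this chain. The connecting rays cancel, and the rays crossing $t=T$ carry the value zero. What remains is a non-empty sum of positive initial values, which cannot vanish. ∎

## 5.2 The Control Cost

**Proposition 5.2.** *Let $T>0$.*

*(i) If $T_1/T_2\in\mathbb Q$, there are $c>0$ and states $x^0\in\mathcal X_L\setminus\{\bar x\}$ arbitrarily close to $\bar x$ such that every classical solution joining $x^0$ to $\bar x$ in time $T$ satisfies $\|x-\bar x\|_T\ge c\|x^0-\bar x\|^{1/2}$.*

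*(ii) At no equilibrium does the conclusion of Theorem 4.5 hold with $d$ in place of $\sqrt d$.*

*(iii) If both pressure laws are affine near $\bar v_i$, the conclusion of Theorem 4.5 is false.*

*Proof.* Choose $\omega>0$ with $\omega\tau_1\in2\pi\mathbb Z$. Let $x^0$ agree with $\bar x$, except that $u_1=\delta\omega^{-2}\sin\omega\zeta$. Then $x^0\in\mathcal X_L$, and $d=\|x^0-\bar x\|$ is comparable to $\delta$, uniformly in $\omega$. Let $x$ join $x^0$ to $\bar x$. We may assume that $\varepsilon=\|x-\bar x\|_T$ is small.

Put $q_i=c_i(v-\bar v_i)$ and $\hat q_i=(p_i(\bar v_i)-p_i(v))/c_i=q_i+O(\varepsilon^2)$. Then $\partial_tq_i=\partial_\zeta u_i$ and $\partial_tu_i=\partial_\zeta\hat q_i$. Integration by parts shows that
$$
X_i(t)=\int_0^{\tau_i}(q_i\cos\omega\zeta+\mathrm i\,u_i\sin\omega\zeta)\,d\zeta
$$
satisfies
$$
\dot X_i+\mathrm i\omega X_i=u_i(t,\tau_i)\cos\omega\tau_i+\mathrm i\,\hat q_i(t,\tau_i)\sin\omega\tau_i+O(\omega\varepsilon^2).
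$$
The piston velocity cancels in the equation for $\cos(\omega\tau_2)X_1+X_2$.

Gas 2 is at equilibrium at times $0$ and $T$. Hence $\hat q_2(\cdot,\tau_2)$ lies in $H_0^2(0,T)$ and has norm $O(\varepsilon)$. Multiply the equation by $e^{\mathrm i\omega t}$, integrate over $(0,T)$, and integrate by parts twice in the term containing $\hat q_2$. This gives
$$
|\cos\omega\tau_2|\,d\le C|\sin\omega\tau_2|\,\varepsilon+C\omega^3\varepsilon^2, \tag{5.2}
$$
with $C$ independent of $\omega$.

In the rational case we can arrange $\sin\omega\tau_2=0$, which proves (i). In every case $|\sin\omega\tau_2|$ can be made arbitrarily small. Fixing such an $\omega$ and letting $d\to0$ excludes a bound $\varepsilon\le C'd$, which proves (ii). For affine laws the last term of (5.2) is absent. Keeping $d$ fixed and letting $\sin\omega\tau_2\to0$ then proves (iii). ∎

# 6 Conclusions and Future Work

Under assumption (A), the interface port alone controls two isentropic gases near an equilibrium. Nonlinearity is indispensable for this. For small classical solutions, the time threshold is the sum of the two round-trip times, whatever their ratio.

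Our results are local and concern homogeneous gases between rigid walls. They do not decide the case $T=T_*$, nor the optimal exponent of the cost when $T_1/T_2$ is irrational. We have also not treated pressure laws of opposite convexity, the general Hamiltonian densities of [9, 15], or data containing shocks. Finally, our controls are open-loop. It would be useful to realize the auxiliary wave of Lemma 4.3 within a robust time-periodic feedback at the interface port.
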